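# Convergence of the Iterates of Regularized Newton Methods for Definable Equality Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang's regularized Newton method shifts the Hessian of the Lagrangian by an eigenvalue term and a residual term. For $C^2$ data satisfying the usual bounds, and constraint Jacobians of uniformly full rank, we prove that its multipliers are automatically bounded and that every cluster point is a KKT point. Suppose also that the data are definable in an o-minimal structure, for example polynomial or real analytic, and that the eigenvalue term is multiplied by any $\kappa>1$. Then, whenever the primal iterates are bounded, the whole primal-dual sequence converges and has finite length. No second-order condition, isolated solution or restriction on the Łojasiewicz exponent is needed. A polynomial example shows that convergence can fail for $\kappa=1$. We also give a stabilized variant for rank-deficient Jacobians. For definable data and $\kappa>1$, its iterates converge to a KKT point whenever they and the penalty parameters are bounded. For bounded iterates, the penalty parameters are bounded unless some cluster point is an infeasible stationary point or a feasible point where the constraints have no local error bound.

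**Keywords:** constrained optimization; regularized Newton method; convergence of iterates; o-minimal structure; rank-deficient Jacobian

**MR Subject Classification:** 65K05; 90C30; 90C55

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)\qquad \text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are twice continuously differentiable. We ask whether the iterates of a regularized Newton method converge to a single first-order optimal (KKT) point when such points may be singular and nonisolated.

Zhang [1] extended the unconstrained methods of Li et al. [2] and of Ueda and Yamashita [3] to (1.1). In his method, the Hessian of the Lagrangian is shifted by the modulus of its most negative eigenvalue plus a term that vanishes with the optimality residual. He assumed bounded data, Jacobians of uniformly full rank, and bounded multipliers and shifted Hessians. He proved that the constraint violation tends to zero and that the gradient of the Lagrangian tends to zero along a subsequence.

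Stronger statements about residuals are known for other methods. Byrd et al. [4] obtain a full limit, assuming bounded multipliers and uniformly positive definite reduced Hessians. Curtis et al. [5] and Chen and Goldfarb [6] allow rank-deficient Jacobians. Dimou and O'Neill [7] prove an $O(\epsilon^{-3/2})$ complexity bound for a cubic method. None of these global results asserts that the iterates converge.

Convergence of the iterates is usually derived from the Łojasiewicz inequality and an angle condition on the steps, as in Absil et al. [8]. Bolte and Pauwels [9] proved it for SQP methods on definable inequality constrained problems, using uniformly strongly convex upper models and a condition of Mangasarian–Fromovitz type. When the regularization vanishes, the Newton matrices can become arbitrarily ill conditioned, and the available results need further hypotheses. Liu et al. [10] require an error bound on a set of stationary points. For unconstrained problems, Truong [11] requires either countably many critical points or a bound on the Łojasiewicz exponent. That bound excludes a regularization proportional to the gradient norm.

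Our aim is to prove convergence without such hypotheses. We multiply the eigenvalue term of [1] by a constant $\kappa\ge1$, following [3], and obtain four results.

1. For every $\kappa\ge1$, including the unchanged method of [1], the boundedness of the multipliers and shifted Hessians follows from the other assumptions. Moreover, every cluster point is a KKT point (Theorem 3.1).
2. If in addition $\kappa>1$ and the data are definable, then either $\|x_k\|\to\infty$ or the primal-dual sequence converges to a KKT pair with finite length (Theorem 3.2).
3. For a stabilized variant with bounded iterates, $\kappa>1$ and definable data, the rank assumption can be dropped. It suffices that every cluster point which is stationary for $\|c\|^2$ be feasible and satisfy a local error bound for the constraints (Theorem 3.3).
4. For $\kappa=1$, the method of [1] can oscillate on a polynomial problem with one linear constraint (Theorem 4.1). Thus the condition $\kappa>1$ in the second result is necessary.

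The main tool is a Łojasiewicz-type inequality for the primal-dual Newton step itself (Lemma 3.3), which replaces the angle condition. To our knowledge, convergence of the whole sequence for all definable data has not been proved before for a constrained line-search Newton method whose regularization vanishes with the residual. We do not improve the complexity bound of [7].

We write $g=\nabla f$, $A$ for the Jacobian of $c$, and $P$ for the orthogonal projector onto the null space of $A$. A subscript $k$ denotes evaluation at the $k$th iterate, and is dropped when only one iteration is involved. Norms are Euclidean. The letter $C$ denotes positive constants that are independent of $k$ and may change from line to line.

Section 2 states the algorithms, Section 3 proves the convergence theorems, and Section 4 gives the counterexample.

## 2 Development of the Algorithms

Let $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and put

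$$p=g+A^T\lambda,\qquad r=\|p\|+\|c\|,\qquad H=\nabla^2_{xx}L. \tag{2.1}$$

Thus $(x,\lambda)$ is a KKT pair exactly when $r=0$. Given $\kappa\ge1$ and $\beta>0$, define

$$W_k=H_k+s_kI,\quad s_k=\kappa\Lambda_k+\varepsilon_k,\quad \Lambda_k=\max\{0,-\lambda_{\min}(H_k)\},\quad \varepsilon_k=\min\{\beta,r_k\}. \tag{2.2}$$

The smallest eigenvalue of $W_k$ is at least $(\kappa-1)\Lambda_k+\varepsilon_k$. Hence

$$W_k\succeq\varepsilon_kI,\qquad W_k\succeq(1-1/\kappa)s_kI. \tag{2.3}$$

The search direction solves

$$\begin{bmatrix}W_k&A_k^T\\ A_k&-\gamma_kI\end{bmatrix}\begin{bmatrix}d_k\\ \delta_k\end{bmatrix}=-\begin{bmatrix}p_k\\ c_k\end{bmatrix}. \tag{2.4}$$

The merit function is $\Phi(x,\mu)=f(x)+\mu\|c(x)\|$. We use either $\gamma_k=0$ or $\gamma_k=\|c_k\|/\mu_k$. The directional derivative of $\Phi(\cdot,\mu_k)$ at $x_k$ along $d_k$ equals $-D_k$, where

$$D_k=\begin{cases}-g_k^Td_k+\mu_k\|c_k\|,&\gamma_k=0,\\ -g_k^Td_k+\mu_k\|c_k\|-c_k^T\delta_k,&\gamma_k=\|c_k\|/\mu_k.\end{cases} \tag{2.5}$$

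A direction is accepted if

$$D_k\ge\tfrac12\big(d_k^TW_kd_k+\gamma_k\|\delta_k\|^2\big)+\sigma\mu_k\|c_k\|. \tag{2.6}$$

The step size $\alpha_k$ is then the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$\Phi(x_k+\alpha d_k,\mu_k)\le\Phi(x_k,\mu_k)-\eta\alpha D_k. \tag{2.7}$$

Such an $\alpha$ exists, because (2.6) implies that $D_k>0$ or $d_k=0$.

**Algorithm A.** Choose $\kappa\ge1$, $\beta>0$, $\sigma,\eta,\theta,\rho\in(0,1)$, $x_0$, $\lambda_0$ and $\mu_0>0$. For $k=0,1,\dots$ do the following.

**Step 1** If $r_k=0$, stop.

**Step 2** Solve (2.4) with $\gamma_k=0$.

**Step 3** If (2.6) fails, replace $\mu_k$ by
$$\theta+\frac{g_k^Td_k+\frac12d_k^TW_kd_k}{(1-\sigma)\|c_k\|}.$$

**Step 4** Find $\alpha_k$ from (2.7). Put $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)+\alpha_k(d_k,\delta_k)$ and $\mu_{k+1}=\mu_k$.

For $\kappa=1$ this is exactly the algorithm of [1]. If $c_k=0$, then $D_k=d_k^TW_kd_k$ and (2.6) holds. If (2.6) fails, Step 3 enforces it and raises $\mu_k$ by more than $\theta$. Below, $\mu_k$ and $D_k$ denote the values after Step 3.

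Step 2 may have no solution when $A_k$ loses rank. For that situation we use a stabilized system in the sense of Wright [12], with the dual shift $\|c_k\|/\mu_k$ that appears in [6].

**Algorithm B.** Choose $\kappa\ge1$, $\beta>0$, $\sigma,\eta,\rho\in(0,1)$, $x_0$ and $\mu_0>0$. For $k=0,1,\dots$ do the following.

**Step 1** Let $\lambda_k$ be the least-norm minimizer of $\|g_k+A_k^T\lambda\|^2+\|c_k\|\,\|\lambda\|^2$. If $r_k=0$, stop.

**Step 2** Solve (2.4) with $\gamma_k=\|c_k\|/\mu_k$.

**Step 3** If $\|\lambda_k\|\le\mu_k$ and (2.6) holds, find $\alpha_k$ from (2.7). Put $x_{k+1}=x_k+\alpha_kd_k$ and $\mu_{k+1}=\mu_k$.

**Step 4** Otherwise put $\mu_{k+1}=2\mu_k$ and $x_{k+1}=x_k-\alpha A_k^Tc_k$, with the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which
$$\|c_{k+1}\|^2\le\|c_k\|^2-2\eta\alpha\|A_k^Tc_k\|^2.$$

Algorithm B is well defined for all $C^2$ data. If $c_k\ne0$, the matrix in (2.4) is nonsingular. If $c_k=0$, then (2.4) is the optimality system of a strictly convex quadratic program on a subspace. It is therefore solvable, and the choice of $\delta_k$ does not affect the iteration. Step 1 gives

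$$A_kp_k=-\|c_k\|\lambda_k,\qquad \|p_k\|^2+\|c_k\|\,\|\lambda_k\|^2\le\|g_k\|^2. \tag{2.8}$$

## 3 Global Convergence

A finite run ends at a KKT pair, so we consider only infinite runs. The following assumptions are used only where stated.

**Assumption 3.1** The functions $f$, $c$ and their first and second derivatives are bounded on a convex set containing all $x_k$ and $x_k+d_k$.

**Assumption 3.2** The smallest eigenvalues of $A_kA_k^T$ are bounded away from zero.

**Assumption 3.3** The restrictions of $f$ and $c$ to closed balls are definable in an o-minimal structure on the real field.

**Remark 3.1** Assumptions 3.1 and 3.2 are those of [1], without the boundedness of $\{\lambda_k\}$ and $\{W_k\}$. We include the trial points explicitly; the line-search analysis of [1] also uses them. Lemma 3.1 below uses the bounds only at the points $x_k$, and it shows that $\{d_k\}$ is bounded. Hence, for Algorithm A under Assumption 3.2, Assumption 3.1 holds whenever $\{x_k\}$ is bounded.

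**Remark 3.2** Assumption 3.3 covers semialgebraic and real analytic data, as well as flat functions such as $e^{-1/t^2}$. We use the following standard facts [13].

(a) Sets and functions obtained from definable ones by first-order formulas are definable. This includes derivatives and suprema. A definable subset of $R$ is a finite union of points and intervals.

(b) A definable real function on $(0,\tau_0)$ is $C^1$ and monotone on some interval $(0,\tau_1)$.

(c) A definable family of nonempty sets has a definable selection.

We first show that Algorithm A controls its own multipliers. The scaled merit function in the proof is a standard device; see [5].

**Lemma 3.1** For Algorithm A under Assumptions 3.1 and 3.2, the sequences $\{\lambda_k\}$, $\{\delta_k\}$, $\{W_k\}$ and $\{d_k\}$ are bounded, and $\mu_k$ is eventually constant.

**Proof** Put

$$\Psi_k=\frac{f_k-\inf_jf_j}{\mu_k}+\|c_k\|\ge0. \tag{3.1}$$

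Since $\mu_k$ is nondecreasing, (2.6) and (2.7) give $\Psi_{k+1}\le\Psi_k-\eta\sigma\alpha_k\|c_k\|$. Therefore $\sum_k\alpha_k\|c_k\|<\infty$.

Let $N_k=1+\|\lambda_k\|$, so that $\|W\|\le CN$. Let $v=-A^T(AA^T)^{-1}c$, so that $\|v\|\le C\|c\|$. The step $d$ minimizes $g^Td+\frac12d^TWd$ subject to $Ad=-c$. Hence

$$g^Td+\tfrac12d^TWd\le g^Tv+\tfrac12v^TWv\le C\big(\|c\|+N\|c\|^2\big). \tag{3.2}$$

The vector $u=d-v$ satisfies $Au=0$, so $\varepsilon\|u\|^2\le u^TWu=-u^T(p+Wv)$. This gives

$$\|d\|\le C\|c\|+CNr/\varepsilon. \tag{3.3}$$

We claim that

$$\|Wd\|\le C\big(\sqrt N+N\|c\|\big). \tag{3.4}$$

If $r<\beta$, then $A^T\lambda=p-g$ gives $N\le C$. Also $\varepsilon=r$, so (3.4) follows from (3.3). If $r\ge\beta$, then $W\succeq\beta I$, and thus $-g^Td\le\frac14d^TWd+\|g\|^2/\beta$. By (3.2), $d^TWd\le C(1+N\|c\|^2)$. Since $W$ is positive definite, $\|Wd\|^2\le\|W\|\,d^TWd$, and (3.4) follows again.

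From $A^T(\lambda+\delta)=-g-Wd$ and (3.4), we obtain a constant $C_1$ with

$$1+\|\lambda_k+\delta_k\|\le C_1\big(\sqrt{N_k}+N_k\|c_k\|\big). \tag{3.5}$$

Now $\lambda_{k+1}=(1-\alpha_k)\lambda_k+\alpha_k(\lambda_k+\delta_k)$ and $C_1\sqrt{N_k}\le\max\{N_k,C_1^2\}$. Consequently,

$$\max\{N_{k+1},C_1^2\}\le\max\{N_k,C_1^2\}\big(1+C_1\alpha_k\|c_k\|\big).$$

The infinite product of the last factors converges, so $\{\lambda_k\}$ is bounded. Then $W_k$, $r_k$ and $r_k/\varepsilon_k$ are bounded. By (3.3) and (3.5), so are $d_k$ and $\delta_k$.

Finally, the right side of (3.2) is now at most $C\|c\|$. Thus (2.6) holds whenever $\mu_k\ge C/(1-\sigma)$. Each failure raises $\mu_k$ by more than $\theta$, so there are finitely many failures. ∎

We can now treat two situations together.

*Case I.* Algorithm A is used, and Assumptions 3.1 and 3.2 hold.

*Case II.* Algorithm B is used, and $\{x_k\}$ and $\{\mu_k\}$ are bounded.

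For a solution of (2.4), write

$$Q=d^TWd+(1+\|\delta\|^2)\|c\|.$$

**Lemma 3.2** In Cases I and II, the sequences $\{\lambda_k\}$, $\{s_k\}$, $\{W_k\}$ and $\{d_k\}$ are bounded. There are $K$ and $\mu$ such that, for all $k\ge K$, we have $\mu_k=\mu$, the step is given by (2.6) and (2.7), and

$$Q_k\le CD_k,\qquad \varepsilon_k\ge r_k/C,\qquad \alpha_k\ge r_k/C.$$

Moreover, $\sum_{k\ge K}r_kD_k<\infty$.

**Proof** In Case I, the boundedness assertions and the constancy of $\mu_k$ follow from Lemma 3.1. Since $\delta_k$ is bounded, (2.6) gives $Q_k\le CD_k$.

In Case II, Step 4 occurs finitely often. Hence $\mu_k=\mu$ and $\|\lambda_k\|\le\mu$ for large $k$, and $s_k$, $W_k$ are bounded. Since $\|c\|\|\delta\|^2=\mu\gamma\|\delta\|^2$, (2.6) again gives $Q\le CD$.

In both cases $r_k$ is bounded, so $\varepsilon_k\ge r_k/C$. In Case II, (2.4) yields

$$d^TWd+\gamma\|\delta\|^2=-p^Td+c^T\delta\le r\|d\|+\gamma\|\delta\|^2+\tfrac14\mu\|c\|.$$

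Thus $\varepsilon\|d\|^2\le r\|d\|+\mu r/4$, and $\{d_k\}$ is bounded. In particular, Assumption 3.1 holds in Case II as well.

For $0<\alpha\le1$, Taylor's formula gives

$$\Phi(x+\alpha d,\mu)\le f+\alpha g^Td+\mu\|c+\alpha Ad\|+C\alpha^2\|d\|^2.$$

If $\gamma=0$, then $\|c+\alpha Ad\|=(1-\alpha)\|c\|$. If $\gamma>0$, then

$$\|c+\alpha Ad\|\le\|c\|+\alpha\frac{c^TAd}{\|c\|}+\alpha^2\frac{\|Ad\|^2}{2\|c\|},\qquad \frac{\mu\|Ad\|^2}{2\|c\|}\le\gamma\|\delta\|^2+\mu\|c\|\le CD.$$

Since $\|d\|^2\le2D/\varepsilon\le CD/r$ and $r\le C$, in either event

$$\Phi(x+\alpha d,\mu)\le\Phi(x,\mu)-\alpha D+C\alpha^2D/r.$$

So (2.7) holds for all $\alpha\le\min\{1,(1-\eta)r/C\}$, which proves the bound on $\alpha_k$. Summing (2.7) gives the last assertion. ∎

The next lemma is the central estimate. Its proof selects a nearly worst point on each level set, as Kurdyka [14] did for the gradient inequality. The new step compares the tangent of the resulting curve with the Newton direction.

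**Lemma 3.3** Let Assumption 3.3 hold. Fix a closed ball $B$ and numbers $\mu>0$, $M\ge1$ and $\Phi^*$. Let $S$ be the set of tuples $(x,\lambda,s,\gamma,d,\delta)$ that satisfy (2.4) with $W=H(x,\lambda)+sI$ and also satisfy

$$x\in B,\quad \|\lambda\|\le M,\quad 0\le s\le M,\quad 0\le\gamma\le M\|c\|,\quad r>0,\quad d\ne0,$$

$$W\succeq\frac{s+r}{M}I,\qquad AA^T+\gamma I\succeq\frac{\|c\|}{M}I. \tag{3.6}$$

Then there are $\tau_0>0$ and a positive, definable, nonincreasing and integrable function $\psi$ on $(0,\tau_0)$ such that

$$\|d\|\le\psi\big(\Phi(x,\mu)-\Phi^*\big)\,Q \tag{3.7}$$

for every tuple in $S$ with $0<\Phi(x,\mu)-\Phi^*<\tau_0$.

**Proof** The set $S$ is definable. Let $S_\tau$ be its subset on which $\Phi(x,\mu)=\Phi^*+\tau$. We first prove that $\|d\|/Q$ is integrable near $\tau=0$ along every definable curve $\tau\mapsto(x,\lambda,s,\gamma,d,\delta)\in S_\tau$. Primes denote derivatives in $\tau$, and constants are independent of $\tau$.

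Put $\omega=s+r$, $\pi=p/r$ and $\xi=c/r$. These functions are bounded, as are $x$, $\lambda$ and $W$. After shortening the interval, we may assume that $r$, $\|c\|$, all $\sqrt{|\xi_i|}$, and all components of $x,\lambda,\pi,\xi$ are $C^1$ and monotone. We may also assume that each $\xi_i$ vanishes either identically or nowhere. A bounded monotone $C^1$ function has an integrable derivative, so

$$h:=\|x'\|+\|\lambda'\|+\|\pi'\|+\sum_{i=1}^m\Big|\big(\sqrt{|\xi_i|}\big)'\Big|$$

is integrable. Since $|\xi_i'|=2\sqrt{|\xi_i|}\,\big|(\sqrt{|\xi_i|})'\big|$, we have

$$r\|\xi'\|\le2h\sqrt{r\|c\|}\le2h\sqrt{\omega\|c\|}. \tag{3.8}$$

Let $\ell=r'/r$. Differentiating $p=r\pi$ and $c=r\xi$ gives

$$Wx'+A^T\lambda'=\ell p+b_1,\qquad Ax'-\gamma\lambda'=\ell c+b_2, \tag{3.9}$$

where $b_1=r\pi'+sx'$ and $b_2=r\xi'-\gamma\lambda'$. By (3.8) and $\|c\|\le\omega$,

$$\|b_1\|\le\omega h,\qquad \|b_2\|\le Ch\sqrt{\omega\|c\|}.$$

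Set $e=x'+\ell d$ and $\zeta=\lambda'+\ell\delta$. Adding $\ell$ times (2.4) to (3.9), we get

$$We+A^T\zeta=b_1,\qquad Ae-\gamma\zeta=b_2.$$

Therefore

$$E:=e^TWe+\gamma\|\zeta\|^2=e^Tb_1-\zeta^Tb_2.$$

By (3.6) and $\|We\|^2\le\|W\|\,e^TWe$,

$$\omega\|e\|^2\le ME,\qquad \|c\|\,\|\zeta\|^2\le M\big(\|b_1-We\|^2+\gamma\|\zeta\|^2\big)\le C(E+\omega h^2).$$

It follows that $E\le Ch\sqrt\omega\,(E+\omega h^2)^{1/2}$, and so $E\le C\omega h^2$. Hence $\|e\|\le Ch$, and

$$|\ell|\,\|d\|\le\|e\|+\|x'\|\le Ch. \tag{3.10}$$

Next we differentiate $\Phi(x,\mu)=\Phi^*+\tau$. Using $g=-Wd-A^T(\lambda+\delta)$, we find

$$1=g^Tx'+\mu\|c\|'\le|d^TWx'|+C(1+\|\delta\|)\|c'\|. \tag{3.11}$$

The definition of $Q$ and (3.6) give

$$\omega\|d\|^2\le MQ,\qquad (1+\|\delta\|)\|c\|\le(1+\|\delta\|)^2\|c\|\le2Q. \tag{3.12}$$

Since $c'=\ell c+r\xi'$, (3.8) and (3.12) show that the last term of (3.11) is at most $C(|\ell|Q+h\sqrt{\omega Q})$. For the other term, (3.9) gives

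$$d^TWx'=\ell\,p^Td+b_1^Td-(\lambda')^TAd.$$

Here $\|Ad\|=\|\gamma\delta-c\|\le C(1+\|\delta\|)\|c\|$. By (3.12),

$$|p^Td|=|d^TWd+\delta^TAd|\le CQ,\qquad |b_1^Td|+|(\lambda')^TAd|\le Ch\sqrt{\omega Q}.$$

Thus (3.11) becomes $1\le C(|\ell|Q+h\sqrt{\omega Q})$. Multiplying by $\|d\|$ and using (3.10) and (3.12), we obtain $\|d\|\le ChQ$. This proves integrability along the curve.

If $S_\tau$ is empty for all small $\tau>0$, take $\psi=1$. Otherwise, by Remark 3.2(a), it is nonempty for all small $\tau>0$. The function

$$\psi_0(\tau)=\min\Big\{\frac1\tau,\ \sup_{S_\tau}\frac{\|d\|}{Q}\Big\}$$

is then positive and definable. By Remark 3.2(c), there is a definable curve in $S_\tau$ with $\|d\|/Q\ge\psi_0(\tau)/2$. So $\psi_0$ is integrable near zero.

Since $1/\tau$ is not integrable, the definable set $\{\tau:\psi_0(\tau)=1/\tau\}$ contains no interval of the form $(0,\tau_1)$. It is therefore disjoint from some such interval, and there $\psi_0$ equals the supremum. Finally, $\psi_0$ is monotone near zero. If it is nonincreasing, take $\psi=\psi_0$. Otherwise it is bounded near zero, and we take $\psi$ to be a constant upper bound. ∎

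With (3.7) available, the trapping argument of [8] applies.

**Lemma 3.4** In Case I or II, suppose that $\kappa>1$, that Assumption 3.3 holds, and that $\{x_k\}$ has a cluster point $x^*$. Put $\tau_k=\Phi(x_k,\mu)-\Phi(x^*,\mu)$. Then $x_k\to x^*$, and for all large $k$,

$$T_k:=\sum_{i\ge k}\|x_{i+1}-x_i\|\le C\int_0^{\tau_k}\psi(\tau)\,d\tau<\infty, \tag{3.13}$$

where $\psi$ is given by Lemma 3.3.

**Proof** For $k\ge K$, the sequence $\tau_k$ is nonincreasing and tends to zero. Let $B$ be the closed unit ball about $x^*$, and let $\Phi^*=\Phi(x^*,\mu)$.

We check (3.6) for a sufficiently large $M$. Its first condition follows from (2.3), $\kappa>1$ and $s_k\ge\varepsilon_k\ge r_k/C$. Its second condition follows from Assumption 3.2 in Case I, and from $\gamma_k=\|c_k\|/\mu$ in Case II. By Lemma 3.2, we can thus choose $M$ so that every iteration $k\ge K$ with $x_k\in B$ and $d_k\ne0$ gives a tuple in $S$.

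Such an iteration has $\tau_k>\tau_{k+1}\ge0$. If also $\tau_k<\tau_0$, then (3.7), Lemma 3.2 and (2.7) give

$$\|x_{k+1}-x_k\|\le\psi(\tau_k)\alpha_kQ_k\le C_2\psi(\tau_k)(\tau_k-\tau_{k+1})\le C_2\int_{\tau_{k+1}}^{\tau_k}\psi.$$

The bound by the integral also holds when $d_k=0$. Choose $j\ge K$ with $\tau_j<\tau_0$ and $\|x_j-x^*\|+C_2\int_0^{\tau_j}\psi<1$. By induction, $x_k\in B$ for all $k\ge j$. Summation gives (3.13), and hence convergence to $x^*$. ∎

Let $F=\{x:c(x)=0\}$. We say that the constraints have a *local error bound* at $\bar x\in F$ if

$$\operatorname{dist}(x,F)\le C\|c(x)\|\quad\text{for all }x\text{ near }\bar x. \tag{3.14}$$

This condition does not involve $f$. It holds if $A(\bar x)$ has full row rank, or if $A$ has constant rank near $\bar x$. It also holds for $c(t,y)=(y,ty)$, whose Jacobian has neither property at feasible points.

**Lemma 3.5** Suppose that (3.14) holds at $\bar x\in F$, and that Algorithm B is used.

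(i) There are a neighborhood $U$ of $\bar x$ and a number $\bar\mu$ such that Step 4 does not occur when $x_k\in U$ and $\mu_k\ge\bar\mu$.

(ii) If $x_k\to\bar x$ and $r_k\to0$, then $\lambda_k$ converges to the least-norm Lagrange multiplier at $\bar x$.

**Proof** We first show that $A$ has constant rank on $F$ near $\bar x$. This is known [15]; we include the short argument. Choose constraints whose gradients form a basis of the row space of $A(\bar x)$. Near $\bar x$, their common zero set is a manifold $\mathcal M$ containing $F$.

Suppose that there are $z_j\in\mathcal M\setminus F$ with $z_j\to\bar x$. Let $\hat z_j$ be nearest points of $F$. Then

$$c(z_j)=A(\bar x)(z_j-\hat z_j)+o(\|z_j-\hat z_j\|).$$

The chosen components of the left side vanish, and the chosen rows of $A(\bar x)$ span the others. Hence $c(z_j)=o(\|z_j-\hat z_j\|)$, contradicting (3.14). So $F=\mathcal M$ near $\bar x$, and $A$ vanishes on the tangent spaces of $\mathcal M$. Thus $A$ has constant rank on $F$ near $\bar x$, and its nonzero singular values are bounded away from zero there.

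Let $x=x_k$ be near $\bar x$, and let $\hat x$ be a nearest point of $F$. Put $v=\hat x-x$ and $\hat A=A(\hat x)$. Then

$$\|v\|\le C\|c\|,\qquad \|A-\hat A\|\le C\|c\|,\qquad \|c+Av\|\le C\|c\|^2.$$

Decompose $\lambda=\lambda^\parallel+\lambda^\perp$ orthogonally, with $\lambda^\parallel$ in the range of $\hat A$. By (2.8),

$$\|\hat A^T\lambda\|\le\|p-g\|+C\|c\|\|\lambda\|\le C,$$

so $\lambda^\parallel$ is bounded. If $c\ne0$, projecting $\|c\|\lambda=-Ap$ onto the orthogonal complement of the range of $\hat A$ gives

$$\|\lambda^\perp\|\le C\|p\|. \tag{3.15}$$

If $c=0$, then $\hat A=A$ and $\lambda^\perp=0$ by the least-norm choice. Hence $\lambda$ and $W$ are bounded near $\bar x$, independently of $\mu_k$.

It remains to check (2.6), which holds when $c=0$. Let $c\ne0$ and $\mu=\mu_k\ge1$. By (2.4) and (2.5),

$$D=d^TWd+\gamma\|\delta\|^2+\gamma\lambda^T\delta-\lambda^Tc-2\delta^Tc+\mu\|c\|.$$

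With constants independent of $\mu$, Young's inequality gives $|\gamma\lambda^T\delta|\le\frac14\gamma\|\delta\|^2+C\|c\|$ and

$$2\delta^Tc=2\delta^T(c+Av)+2(p+Wd)^Tv\le\tfrac14\gamma\|\delta\|^2+C\mu\|c\|^3+\tfrac12d^TWd+C\|c\|.$$

Therefore

$$D\ge\tfrac12\big(d^TWd+\gamma\|\delta\|^2\big)+\big(\mu-C-C\mu\|c\|^2\big)\|c\|.$$

For $U$ small and $\bar\mu$ large, both (2.6) and $\|\lambda\|\le\mu$ hold. This proves (i).

In (ii), the sequence $\{\lambda_k\}$ is bounded, and each of its cluster points is a multiplier at $\bar x$. We can write $\lambda_k^\parallel=\hat A_kw_k$ with $w_k$ bounded, and $\lambda_k^\perp\to0$ by (3.15). So each cluster point lies in the range of $A(\bar x)$. The only multiplier in that range is the one of least norm. ∎

We now state the main results. The first applies, in particular, to the unchanged algorithm of [1].

**Theorem 3.1** Let Algorithm A be used with $\kappa\ge1$ under Assumptions 3.1 and 3.2. Then $\{\lambda_k\}$ and $\{W_k\}$ are bounded,

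$$\sum_k\big(\|P_kg_k\|+\|c_k\|\big)^3<\infty,\qquad\text{and}\qquad \liminf_{k\to\infty}r_k=0.$$

Every cluster point of $\{x_k\}$ is a KKT point.

**Proof** Boundedness was proved in Lemma 3.1. Put $\chi=\|Pg\|+\|c\|$. Since $Pg=Pp$, we have $\chi\le r$. Since $Pg=-PWd$, we have $\chi^2\le CQ\le CD$ for $k\ge K$. Lemma 3.2 now gives $\sum_k\chi_k^3<\infty$. At a cluster point, $A$ has full row rank and $P$ is continuous, so that point is a KKT point.

Next, $g_k+A_k^T\lambda_{k+1}=(1-\alpha_k)p_k-\alpha_kW_kd_k$ and $c_k+\alpha_kA_kd_k=(1-\alpha_k)c_k$. Assumption 3.1 and Lemma 3.1 then yield

$$r_{k+1}\le(1-\alpha_k)r_k+C\alpha_k\|d_k\|. \tag{3.16}$$

Suppose that $r_k$ is bounded away from zero. By Lemma 3.2, so are $\alpha_k$ and $\varepsilon_k$, and $D_k\to0$. Hence $d_k\to0$. For large $k$, (3.16) gives $r_{k+1}\le(1-\alpha_k/2)r_k$. This forces $r_k\to0$, a contradiction. ∎

**Theorem 3.2** Let Algorithm A be used with $\kappa>1$ under Assumptions 3.1–3.3. Then either $\|x_k\|\to\infty$, or $(x_k,\lambda_k)$ converges to a KKT pair $(x^*,\lambda^*)$ and

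$$\sum_k\big(\|x_{k+1}-x_k\|+\|\lambda_{k+1}-\lambda_k\|\big)<\infty,\qquad \sum_kr_k^2<\infty.$$

In the latter case, if $f$ and $c$ are real analytic or semialgebraic, then $\|x_k-x^*\|+\|\lambda_k-\lambda^*\|=O(k^{-\nu})$ for some $\nu>0$.

**Proof** If $\|x_k\|\not\to\infty$, there is a cluster point $x^*$. Lemma 3.4 gives $x_k\to x^*$ and $\sum_k\alpha_k\|d_k\|<\infty$. Summing (3.16), we obtain

$$\sum_{i\ge k}\alpha_ir_i\le r_k+CT_k.$$

Since $\alpha_i\ge r_i/C$, it follows that $\sum_kr_k^2<\infty$. From $A^T\delta=-p-Wd$ we get $\|\delta\|\le C(r+\|d\|)$. Therefore

$$\sum_{i\ge k}\|\lambda_{i+1}-\lambda_i\|\le C(r_k+T_k). \tag{3.17}$$

So $\lambda_k$ converges to some $\lambda^*$, and $r_k\to0$ shows that $(x^*,\lambda^*)$ is a KKT pair.

For analytic or semialgebraic data, we work in the structure of globally subanalytic sets. In this structure, a positive definable function of one variable is asymptotic at $0^+$ to a constant times a power [13]. As $\psi$ is integrable, $\psi(\tau)\le C\tau^{-\vartheta}$ near zero for some $\vartheta\in[0,1)$.

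The Łojasiewicz inequality for $C^1$ subanalytic functions [14] states that $|L-L(x^*,\lambda^*)|^{\vartheta'}\le C\|\nabla L\|$ near $(x^*,\lambda^*)$, for some $\vartheta'\in(0,1)$. In particular, for large $k$,

$$\tau_k\le|L(x_k,\lambda_k)-L(x^*,\lambda^*)|+C\|c_k\|\le Cr_k.$$

Thus $\tau_k$ is eventually nonincreasing and is square summable, so $\tau_k=O(k^{-1/2})$. By (3.13), $T_k=O(k^{-\nu})$ with $\nu=(1-\vartheta)/2$.

Since $\sum_kr_k^2<\infty$, some $j\in[k/2,k]$ has $r_j=O(k^{-1/2})$. By (3.16), $r_k\le r_j+CT_j=O(k^{-\nu})$. Together with (3.17), this proves the rate. ∎

The last theorem makes no assumption on the rank of the Jacobians.

**Theorem 3.3** Let Algorithm B be used with $\kappa\ge1$, and suppose that $\{x_k\}$ is bounded.

(i) If $\{\mu_k\}$ is bounded, then $\{\lambda_k\}$ is bounded and $\sum_kr_k^3<\infty$. If also $\kappa>1$ and Assumption 3.3 holds, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k$ converges to a KKT point.

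(ii) If $\{\mu_k\}$ is unbounded, then every cluster point $\bar x$ of the iterates at which Step 4 occurs satisfies $A(\bar x)^Tc(\bar x)=0$. Moreover, either $c(\bar x)\ne0$ or (3.14) fails at $\bar x$.

(iii) Suppose that $\kappa>1$ and Assumption 3.3 holds. Suppose also that every cluster point with $A^Tc=0$ is feasible and satisfies (3.14). Then $x_k$ converges with finite length to a KKT point, and $\lambda_k$ converges to its least-norm multiplier.

**Proof** (i) This is Case II, so $\{\lambda_k\}$ is bounded. By (2.4) and (2.8),

$$\|p\|^2=-p^TWd+\|c\|\lambda^T\delta\le\tfrac12\|p\|^2+\tfrac12\|Wd\|^2+C\|c\|\,\|\delta\|.$$

Hence $r^2\le CQ\le CD$ for $k\ge K$, and Lemma 3.2 gives $\sum_kr_k^3<\infty$. Since the multipliers are bounded, every cluster point is a KKT point. The remaining assertion follows from Lemma 3.4.

(ii) Let $\mathcal R$ be the infinite set of iterations at which Step 4 occurs, and define $\Psi_k$ by (3.1). For $k\notin\mathcal R$, we have $\Psi_{k+1}\le\Psi_k$. For $k\in\mathcal R$, the boundedness of $\{f_k\}$ gives

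$$\Psi_{k+1}\le\Psi_k+C/\mu_k-\big(\|c_k\|-\|c_{k+1}\|\big).$$

The parameter $\mu_k$ doubles at each $k\in\mathcal R$, so $\sum_{k\in\mathcal R}1/\mu_k<\infty$. The nonnegative numbers $\|c_k\|-\|c_{k+1}\|$, $k\in\mathcal R$, are therefore summable.

The gradient of $\|c\|^2$ is Lipschitz on bounded sets, so the step sizes in Step 4 are bounded away from zero. Thus

$$\|A_k^Tc_k\|^2\le C\big(\|c_k\|-\|c_{k+1}\|\big)\to0\quad\text{along }\mathcal R.$$

This proves $A(\bar x)^Tc(\bar x)=0$. Since $\mu_k\to\infty$, Lemma 3.5(i) rules out a feasible $\bar x$ satisfying (3.14).

(iii) By (ii), $\{\mu_k\}$ is bounded. Now apply (i) and Lemma 3.5(ii). ∎

## 4 A Counterexample

We show that Theorem 3.2 fails for $\kappa=1$, whatever the other parameters are. Write $x=(t,y)$, and consider

$$\min\ q(t):=(t^2-a^2)^3\qquad\text{s.t.}\quad y=0. \tag{4.1}$$

**Theorem 4.1** Let $\kappa=1$, and fix any admissible $\beta,\sigma,\eta,\theta,\rho,\mu_0$. There are $a>0$ and a starting pair $(x_0,\lambda_0)$ such that Algorithm A, applied to (4.1), generates iterates with

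$$x_{2k}\to(a,0),\qquad x_{2k+1}\to(-a,0).$$

Assumptions 3.1–3.3 hold for this run.

**Proof** Put $\mu=\mu_0$, and fix $a>0$ with

$$6a<\rho,\qquad 12a^2<(1-\eta)\mu\rho^2. \tag{4.2}$$

Let $y_k=(1-\rho)^ky_0$, where $y_0>0$ is sufficiently small. Constants below are independent of $k$ and $y_0$.

We have $q'(t)=6t(t^2-a^2)^2$ and $q''(t)=6(t^2-a^2)(5t^2-a^2)$. So $q'$ decreases strictly to zero on $[a/2,a]$. The set

$$I_k=\{b\in[a/2,a]:q'(b)\le y_k\}$$

is thus a compact interval, and $q'$ equals $y_k$ and $0$ at its endpoints. For $b\in I_k$,

$$a-b\le C\sqrt{y_k},\qquad 0\le-q''(b)\le C\sqrt{y_k},\qquad 0\le-q(b)\le Cy_k^{3/2}. \tag{4.3}$$

Starting from $b_0\in I_0$ and $\lambda_0=0$, define the following quantities as long as $b_k\in I_k$:

$$r_k=\sqrt{q'(b_k)^2+\lambda_k^2}+y_k,\qquad s_k=r_k-q''(b_k),\qquad G_k=q'(b_k)/r_k,$$

$$b_{k+1}=\rho G_k-b_k,\qquad \lambda_{k+1}=(1-\rho)\lambda_k+\rho s_ky_k.$$

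We claim that $0\le\lambda_k\le y_k$. If this holds up to index $k$, then $r_j\le3y_j$ and $s_j\le C\sqrt{y_j}$ for $j\le k$. Hence

$$0\le\frac{\lambda_{k+1}}{y_{k+1}}=\frac{\rho}{1-\rho}\sum_{j\le k}s_j\le C\sqrt{y_0}\le1,$$

and the claim follows by induction.

Next we choose $b_0$ so that $b_k\in I_k$ for all $k$. Suppose that $J_k$ is a compact interval of values of $b_0$ on which $b_j\in I_j$ for all $j\le k$, and which $b_k$ maps onto $I_k$. The interval $J_0=I_0$ has this property. The function $b_{k+1}$ is continuous on $J_k$. It equals $-a$ where $b_k=a$, and it is at least $\rho/3-a>a$ where $q'(b_k)=y_k$. So it maps some compact subinterval $J_{k+1}\subset J_k$ onto $I_{k+1}$. We take $b_0\in\bigcap_kJ_k$.

We now verify by induction that Algorithm A generates $x_k=((-1)^kb_k,y_k)$ and the multipliers $\lambda_k$ above. At this point, the residual is $r_k\le3y_0\le\beta$, and $H_k=\operatorname{diag}(q''(b_k),0)$. Since $\kappa=1$,

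$$W_k=\operatorname{diag}(r_k,s_k),\qquad d_k=\big((-1)^{k+1}G_k,\,-y_k\big),$$

$$\lambda_k+\delta_k=s_ky_k,\qquad D_k=G_k^2r_k+\mu y_k.$$

Condition (2.6) holds because $s_ky_k\le2(1-\sigma)\mu$ for small $y_0$. So the penalty parameter does not change.

The trial point for $\alpha=1$ has a first coordinate of modulus

$$G_k-b_k=\frac{b_k+b_{k+1}}{\rho}-b_k=\Big(\frac2\rho-1\Big)a+O(\sqrt{y_0}).$$

As $2/\rho-1>1$, its merit value is bounded below by a positive constant. On the other hand, $\Phi(x_k,\mu)\le\mu y_0$. Hence $\alpha=1$ is rejected.

The trial point for $\alpha=\rho$ is $((-1)^{k+1}b_{k+1},y_{k+1})$. By (4.3), it reduces the merit function by at least $\rho\mu y_k-Cy_k^{3/2}$. Since $G_k\le2a/\rho$, the reduction required by (2.7) is

$$\eta\rho D_k\le\eta\rho\big(12a^2/\rho^2+\mu\big)y_k\le\eta(2-\eta)\rho\mu y_k,$$

where we used (4.2). Because $\eta(2-\eta)<1$, this trial point is accepted for small $y_0$. The multiplier update also agrees with the recursion above, which completes the induction.

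The run is infinite since $y_k>0$, and $b_k\to a$ by (4.3). The iterates and trial points are bounded, the data are polynomial, and $A=(0,1)$. So Assumptions 3.1–3.3 hold. ∎

The starting point in this example is specially chosen, and the two cluster points are KKT points but not minimizers. The oscillation arises because, for $\kappa=1$, the eigenvalue term cancels the negative curvature exactly. Steps of fixed length then remain possible at arbitrarily small residuals, and the decrease in $\|c\|$ is enough to make them acceptable.

## 5 Conclusions

The boundedness of the multipliers and shifted Hessians assumed in [1] follows from the remaining hypotheses. Under those hypotheses, for definable data, any factor $\kappa>1$ on the eigenvalue term makes every run with bounded primal iterates converge to a single KKT pair. This fails for $\kappa=1$. The stabilized variant extends convergence to rank-deficient constraints with a local error bound, provided that no cluster point is an infeasible stationary point. We have not determined whether the iterates of Algorithm B converge when its penalty parameter is unbounded, and we report no numerical experiments.
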